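# Sharp Order of the Noise Gain of Gram–Schmidt Memory and of History Stacks with Replacement under Isotropic Filtered White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based adaptive laws estimate $q$ parameters from a few recorded regressor samples. Their ultimate error is the disturbance bound times a noise gain that depends on those samples. Patel and Maity record a sample whenever its normalized distance from the span of the earlier ones reaches a threshold $\delta$, and they bound the gain by $2(1+1/\delta)^{q-1}$. This paper determines how far the bound and the recording rule can be improved for one family of regressors: isotropic Gaussian white noise, passed through a first-order filter and normalized.

If the threshold is tested continuously, the root mean square gain is at most $\sqrt2(q+1)^{3/2}/\delta$ for every $q\ge2$ and $\delta\in(0,1)$. The remaining results hold for large $q$, with high probability and a small absolute constant $c$. For $\log q\le q\delta^2\le cq$, the gain has exact order $\sqrt q\,\delta^{-3}$ under continuous testing and $\sqrt q\,\delta^{-2}$ under one test per filter time constant. For $s\le cq$ and $q^3\le T\le e^{cq}$, the best gain that a causal history stack with $q+s$ slots can reach in $T$ filter time constants has exact order $q^{3/2}/(s+\log T)$. The lower bound allows any replacement rule based on the regressor history. When $s\le\log T$, a suitably tuned Gram–Schmidt memory attains this order without replacing any sample.

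**Keywords:** Finite Excitation, Gram–Schmidt Memory, Concurrent Learning, History Stack, Noise Gain, Random Matrices.

## 1 Introduction

Adaptive laws with memory achieve parameter convergence when the regressor is exciting only on a finite interval. Some accumulate filtered products of the data [4]. Others keep individual samples in a history stack. In concurrent learning, old samples are replaced to increase the smallest singular value of the stack [2], [3]. Under bounded disturbances, the samples that remain determine the ultimate estimation error.

Patel and Maity [1] propose a stack that is written only once. It accepts $q$ samples through a Gram–Schmidt test with threshold $\delta$ and orthogonalizes them. The convergence rate is then a design choice, but the ultimate bound is exponential in $q$. Their Remark 5 calls this bound conservative, and their Remark 4 observes that a larger threshold improves it at the cost of a longer wait. For arbitrary regressors, exponential growth does occur, as in classical triangular examples [5]. This leaves two questions. How large is the gain under a rich excitation? Could another recording rule, possibly with replacement, do better in the same time?

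Known random matrix estimates do not answer either question. Rudelson and Vershynin [6] treat independent samples chosen in advance. Selection matters, because a tall Gaussian matrix contains square submatrices that are exponentially ill-conditioned [7], [8]. Closest in spirit to our upper bounds are the analyses of partial pivoting on Gaussian matrices by Huang and Tikhomirov [9] and Urschel [10]. They also replace an exponential worst case by a polynomial typical case, but they do not treat correlated samples taken at first passage times.

Subset selection methods [11], [12] have access to all samples at once. Online row sampling [13], [14] handles adversarial streams with a budget that exceeds $q$ by a logarithmic factor. We know of no published result that gives the joint dependence of the noise gain on stack size and waiting time when replacement is allowed.

We answer both questions when the regressor is normalized, isotropic, first-order filtered Gaussian white noise. The contributions are as follows. Items 1, 3 and 4 hold for large $q$ with high probability.

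1. Every causal stack with $q+s$ slots has gain at least $cq^{3/2}/(s+\log T)$ at time $T$, for $s\le cq$ and $q\le T\le e^{cq}$. The rule may use the whole regressor history, sample at any instant, and replace samples freely.
2. With continuous testing, the Gram–Schmidt memory has mean square gain at most $2q^2(q+1)/\delta^2$, for all $q\ge2$ and $\delta\in(0,1)$.
3. With test period $h\in[0,1]$ and $\log q\le q\delta^2\le cq$, its gain has exact order $\sqrt q/(\delta^2\max\{\sqrt h,\delta\})$. The exponent $q-1$ of [1] thus becomes $3$ for continuous testing and $2$ for slow testing.
4. The bound in item 1 is attained up to a constant when $T\ge q^3$.

These results concern the identification stage of [1], namely its Theorems 1 and 2. We do not claim that its closed-loop regressor has the distribution studied here.

Section 2 collects the tools, and Section 3 defines the model. Section 4 reviews the Gram–Schmidt memory. Section 5 proves the main results. Section 6 evaluates the explicit bound, and Section 7 concludes.

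## 2 Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The orthogonal projection onto a subspace $\mathcal Z$ is $P_{\mathcal Z}$. The positive part of a symmetric matrix $M$ is $M_+$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. We write $a\asymp b$ if $cb\le a\le Cb$. "Large $q$" means that $q$ exceeds an absolute constant.

The following published results are used.

1. **Concentration on rotations** [16, Section 5.2]. If $O$ is uniform on $SO(n)$ and $F$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P(|F(O)-\mathbb EF(O)|>t)\le2e^{-cnt^2/L^2}$.
2. **Šidák's inequality** [17]. Centered jointly Gaussian variables satisfy $\mathbb P(\max_l|z_l|\le1)\ge\prod_l\mathbb P(|z_l|\le1)$.
3. **Urysohn's inequality** [18]. For a convex body $\mathcal K\subset\mathbb R^n$ and a standard Gaussian vector $g$, we have $\mathbb E\sup_{v\in\mathcal K}\langle g,v\rangle\ge cn\operatorname{vol}(\mathcal K)^{1/n}$.
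4. **Smallest singular value** [6, Theorem 1.1]. For a standard Gaussian $q\times N$ matrix $G$ with $N\ge q$, and $\varepsilon>0$,
$$\mathbb P\big(\sigma_{\min}(G)\le\varepsilon(\sqrt N-\sqrt{q-1})\big)\le(C\varepsilon)^{N-q+1}+e^{-cN}.$$
5. **Skew product** [19]. Let $H$ be Brownian motion in $\mathbb R^k$, with $k\ge2$ and $H(0)\ne0$. Then $H(\tau)/\|H(\tau)\|=\Theta(A(\tau))$, where $A(\tau)=\int_0^\tau\|H\|^{-2}$ and $\Theta$ is a spherical Brownian motion independent of $\|H\|$. Its second moments satisfy
$$\mathbb E\big[1-\langle\Theta(a),\Theta(0)\rangle^2\big]=\tfrac{k-1}{k}(1-e^{-ka}).$$

Two routine estimates are proved in the Appendix.

**Lemma 1.** Let $P$ project onto a uniformly random $m$-dimensional subspace of $\mathbb R^n$. Let $U$ be a fixed $n\times j$ matrix with orthonormal columns, and put $J=U^\top PU$. For $\nu\ge1$, with probability at least $1-e^{-\nu}$,
$$\Big\|J-\frac mnI\Big\|_F\le C\frac{j+\sqrt\nu}{\sqrt n},\qquad\Big|\operatorname{tr}J-\frac{jm}n\Big|\le C\sqrt\nu .$$

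**Lemma 2.** Let $W$ be standard Brownian motion in $\mathbb R^n$, let $0<a\le b$, and let $\nu\ge1$. With probability at least $1-(1+\log(b/a))e^{-\nu}$,
$$\Big|\frac{\|W(\tau)\|}{\sqrt\tau}-\sqrt n\Big|\le C\sqrt\nu\ \text{ on }[a,b],\qquad\|W(\tau)\|\le C\sqrt{a(n+\nu)}\ \text{ on }[0,a].$$

## 3 Problem Formulation

Consider one output channel of the regression in [1], after normalization:
$$y(t)=w^\top\varphi(t)+\xi(t),\qquad\|\varphi(t)\|=1,\qquad|\xi(t)|\le\bar\xi. \tag{1}$$
The parameter $w\in\mathbb R^q$ is unknown, and $q\ge2$. Time is measured in filter time constants.

**Assumption 1.** The regressor is $\varphi=\zeta/\|\zeta\|$, where
$$d\zeta=-\zeta\,dt+\sqrt2\,dW_0,\qquad\zeta(0)\sim N(0,I_q), \tag{2}$$
and $W_0$ is a standard Brownian motion independent of $\zeta(0)$.

Let $\mathcal F_t$ be generated by $\zeta$ up to time $t$ and by an independent random seed. After a finite stopping time $t_*$,
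$$\zeta(t_*+u)=e^{-u}\big(\zeta(t_*)+W(\tau)\big),\qquad\tau=e^{2u}-1, \tag{3}$$
where $W$ is a standard Brownian motion independent of $\mathcal F_{t_*}$. In particular,
$$\|\varphi(t_*+u)-\varphi(t_*)\|\le2\|W(\tau)\|/\|\zeta(t_*)\|. \tag{4}$$

Throughout, $c_0$ is a sufficiently small absolute constant. The process $\zeta$ has the law of $e^{-t}W(e^{2t})$. For large $q$ and $q\le T\le e^{c_0q}$, Lemma 2 with $\nu=cq$ therefore shows that
$$0.8q\le\|\zeta(t)\|^2\le1.2q\quad\text{for all }t\le T \tag{5}$$
with probability at least $1-T^{-2}$.

**Definition 1.** A *history stack with $q+s$ slots*, $s\ge0$, is a family of $\mathcal F_t$-measurable sets $\mathcal S_t\subset[0,t]$ such that $|\mathcal S_t|\le q+s$ and
$$\mathcal S_t\cap[0,t']\subseteq\mathcal S_{t'}\qquad\text{for }t'\le t.$$

The stack holds the pairs $(\varphi,y)$ taken at the times in $\mathcal S_t$. It may discard any pair at any time, but it cannot recover a discarded pair.

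**Definition 2.** The *noise gain* of stored regressors $x_1,\dots,x_N$ is
$$\mathcal G=\sup\{\|v\|:|\langle v,x_l\rangle|\le1\text{ for all }l\}.$$

For a feasible $v$, both parameters $\pm\bar\xi v$ are consistent with zero stored outputs. Every estimator that uses only the stored outputs therefore has worst-case error at least $\mathcal G\bar\xi$. As in [1], the worst case is over all bounded disturbances, with the regressor path given.

Our first objective is to find the order of $\mathcal G$ for the rule of [1]. The second is to find its smallest order over all stacks.

**Remark 1.** If $\zeta/\sqrt q$ is used as the regressor instead, then on the event (5) all gains change by a factor between $0.9$ and $1.2$. On that event, the norm test of [1] with $\delta_1\le1/2$ is always passed.

## 4 Review of the Gram–Schmidt Memory

Fix a threshold $\delta\in(0,1)$, called $\delta_2$ in [1], and a test period $h\in[0,1]$. Tests are made at the multiples of $h$, or continuously if $h=0$.

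> **Algorithm 1** (from [1]). Set $t_1=0$. For $k<q$, write $x_k=\varphi(t_k)$ and $\mathcal X_k=\operatorname{span}(x_1,\dots,x_k)$. Let $t_{k+1}$ be the first test time after $t_k$ at which $\operatorname{dist}(\varphi(t),\mathcal X_k)\ge\delta$. Stop after recording $x_q=\varphi(t_q)$.

Under Assumption 1, these times are almost surely finite by recurrence. Write $X=[x_1\ \cdots\ x_q]=QR$ for the Gram–Schmidt factorization. Let $y_X$ and $\xi_X$ list the outputs and disturbances at the recorded times. After $t_q$, the update law of [1] is
$$\dot{\hat w}=\Gamma Q(R^{-\top}y_X-Q^\top\hat w),\qquad\Gamma\succ0.$$

**Proposition 1** (known). For any unit regressor on which Algorithm 1 terminates, the following hold.

1. The worst-case limiting estimation error is exactly $\mathcal G\bar\xi$, and $\mathcal G\le\sqrt q\,\|X^{-1}\|$.
2. $\mathcal G\le2(1+1/\delta)^{q-1}-1$.

*Proof.* Since $QR^{-\top}=X^{-\top}$, the error converges to $X^{-\top}\xi_X$. Maximizing its norm gives item 1. Item 2 is Theorem 1 of [1] with $\delta_1=1$. ∎

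Thus $\mathcal G\bar\xi$ is the smallest valid value of the constant $\bar\xi_{fb}$ in [1] for the recorded samples.

An assumption on the regressor is needed to remove the exponential. The samples $x_1=e_1$ and $x_{k+1}=\sqrt{1-\delta^2}\,e_k+\delta e_{k+1}$ pass the test and have $\mathcal G\ge(\sqrt{1-\delta^2}/\delta)^{q-1}$.

## 5 Main Results

### 5.1 A Lower Bound for Every History Stack

When replacement is allowed, later data decide which early samples survive. The final stack therefore cannot be revealed one sample at a time. However, its oldest $q-r$ samples were all in memory together, with at most $r+s$ others. Given that memory, only $T^{O(r+s)}$ continuations are possible on a fine time grid. We use this observation at geometrically decreasing values of $r$.

Fixing a prefix and counting continuations is familiar from online discrepancy lower bounds; see [15]. Projecting a block of columns away from all other columns is a device from [6]. Here these ideas are combined with a regularized determinant that can be carried from one scale to the next.

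**Theorem 1.** Suppose that Assumption 1 holds, $q$ is large, $s\le c_0q$, and $q\le T\le e^{c_0q}$. For every history stack with $q+s$ slots, the following hold at time $T$ with probability at least $1-1/T$.

1. $\displaystyle\mathcal G\ge\frac{c\,q^{3/2}}{s+\log T}$.
2. Suppose that $s=0$ and that the stored regressors, in order of arrival, satisfy $\|x_l-x_{l-1}\|\le\mu$ for $2\le l\le q/4$, where $\mu\ge1/q$. Then $\displaystyle\mathcal G\ge\frac{c\,q^{3/2}}{\mu\log T}$.

*Proof.* We prove both items together, taking $\mu=2$ for item 1.

**Step 1: reduction to a grid.** Divide $[0,T]$ into $\lceil Tq^8\rceil$ equal intervals. There are at most $T^{10}$ grid points. By (4), (5) and Lemma 2 with $\nu=q$, the oscillation of $\varphi$ on every interval is at most $q^{-3}$, except with probability $2T^{-2}$.

Round all stored times up to the grid. The resulting stack satisfies Definition 1 at grid times. If $\|v\|\le q^3$ and $v$ is feasible for the rounded stack, then $v/2$ is feasible for the original one. Both claimed bounds are below $q^3$, so it suffices to treat the rounded stack.

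If that stack has fewer than $q$ samples, its gain is infinite. Otherwise, list its samples as $x_1,\dots,x_N$ in order of arrival, with $q\le N\le q+s$. In item 2, no samples have then merged, and the hypothesis survives with $2\mu$ in place of $\mu$. Almost surely, any $q$ distinct grid samples are linearly independent.

**Step 2: scales and blocks.** Let $r_0=2\lceil C_0(s+\log T)\rceil$, where $C_0\ge2$ is a large constant. For small $c_0$ we have $r_0\le q/8$. Put
$$r_i=4^ir_0,\qquad j_i=2^ir_0,$$
and choose $L$ so that $q/32<r_L\le q/8$.

For $0\le i\le L$, partition $\{2,4,\dots,2r_L\}$ into consecutive blocks of size $j_i$, and call this partition $\mathcal P_i$. Each block of $\mathcal P_i$ with $i\ge1$ is the union of two blocks of $\mathcal P_{i-1}$. For $B\in\mathcal P_i$, let $X_B$ have columns $x_l$, $l\in B$, and define
$$\mathcal Z_{B,i}=\{x_l:l\le q-r_i,\ l\notin B\}^\perp,\qquad K_{B,i}=X_B^\top P_{\mathcal Z_{B,i}}X_B.$$
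The space $\mathcal Z_{B,i}$ has dimension $r_i+j_i$. It is orthogonal to $x_{q-r_i}$, since all block indices are at most $q/4$.

For $i\ge1$, write the polar decomposition $P_{\mathcal Z_{B,i}}X_B=UK_{B,i}^{1/2}$. Let $P'$ project onto the part of $\mathcal Z_{B,i}$ that is also orthogonal to all $x_l$ with $q-r_i<l\le q-r_{i-1}$. Its rank is $r_i/4+j_i$. Put $J_{B,i}=U^\top P'U$.

For $i=0$, let $\mathcal Z=\{x_l:l\le q-r_0\}^\perp$, which has dimension $r_0$. On $\mathcal Z_{B,0}$, the quadratic form $v\mapsto\|X_B^\top v\|^2$ has kernel $\mathcal Z$, and its other eigenvalues are those of $K_{B,0}$. Let $\mathcal E_B\supset\mathcal Z$ be spanned by eigenvectors for its $3r_0/2$ smallest eigenvalues, with ties broken by a fixed rule. Define
$$\mathcal V_B=\mathcal E_B\cap\{x_l:l>q-r_0\}^\perp.$$
Since $s\le r_0/4$, we have $\dim\mathcal V_B\ge r_0/4$. Every vector of $\mathcal V_B$ is orthogonal to all stored samples outside $B$.

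**Step 3: estimates that survive replacement.** We claim that, except with probability $T^{-2}$,
$$\operatorname{tr}(4J_{B,i}-I)_+\le Cj_i2^{-i/2}\qquad(i\ge1,\ B\in\mathcal P_i), \tag{6}$$
$$\operatorname{tr}(P_{\mathcal V_B}P_{\mathcal Z})\ge\tfrac12\dim\mathcal V_B\qquad(B\in\mathcal P_0). \tag{7}$$

A *label* at level $i$ is a deterministic choice of:

- a grid time $t$ and a block $B\in\mathcal P_i$;
- at most $r_i+s$ positions to delete from the ordered list $\mathcal S_t$;
- a set of later grid times, of size $r_i-r_{i-1}$ if $i\ge1$, and of size between $r_0$ and $r_0+s$ if $i=0$.

There are at most $T^{40r_i}$ labels. Call a label admissible if the deletions leave exactly $q-r_i$ samples, the last of which is $\varphi(t)$. For an admissible label, form the objects of Step 2 from these samples and the samples at the listed later times.

Admissibility is $\mathcal F_t$-measurable, and so are $\mathcal Z_{B,i}$, $U$, $\mathcal Z$ and $\mathcal E_B$. The space $\mathcal Z_{B,i}$ is orthogonal to $\varphi(t)$. By (3), the projections of the later samples onto it are positive multiples of the projections of $W$ at fixed distinct times. Conditionally on $\mathcal F_t$, their span is therefore uniformly distributed in $\mathcal Z_{B,i}$. The same holds in $\mathcal E_B$. Apply Lemma 1 with $\nu=50r_i\log T$.

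For $i\ge1$, take $n=r_i+j_i$ and $m=r_i/4+j_i$. Then
$$0\le\frac{4m}n-1\le3\cdot2^{-i},\qquad\Big\|J_{B,i}-\frac mnI\Big\|_F\le C\frac{j_i+\sqrt{r_i\log T}}{\sqrt{r_i}}\le C\sqrt{r_0}.$$
Hence $\operatorname{tr}(4J_{B,i}-I)_+\le3j_i2^{-i}+C\sqrt{j_ir_0}$, which gives (6).

For $i=0$, take $n=3r_0/2$ and $m=\dim\mathcal V_B$, and use an orthonormal basis of $\mathcal Z$ as the fixed matrix. The trace in (7) is at least $2m/3-C\sqrt{r_0\log T}$. This is at least $m/2$ when $C_0$ is large.

The total failure probability over all labels is at most $\sum_iT^{-10r_i}\le T^{-2}$.

Finally, the actual stack is described by an admissible label for every $i$ and $B$. Indeed, take $t$ to be the arrival time of $x_{q-r_i}$. By Definition 1, the times of $x_1,\dots,x_{q-r_i}$ all belong to $\mathcal S_t$, which has at most $r_i+s$ other elements. This proves the claim.

**Step 4: a determinant potential.** Define
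$$\Pi_i=\frac1{r_L}\sum_{B\in\mathcal P_i}\log\det\Big(I+\frac q{\mu^2r_i}K_{B,i}\Big).$$
For $l\in B$, the odd index $l-1$ lies outside $B$. The diagonal entries of $K_{B,L}$ are therefore at most $\|x_l-x_{l-1}\|^2\le\mu^2$. This gives $\Pi_L\le q/r_L\le32$.

Fix $i\ge1$ and $B\in\mathcal P_i$, and put
$$M=\frac q{\mu^2r_i}K_{B,i},\qquad M'=\frac q{\mu^2r_{i-1}}X_B^\top P'X_B=M^{1/2}(4J_{B,i})M^{1/2}.$$
The matrix $D=I+(4J_{B,i}-I)_+$ dominates both $I$ and $4J_{B,i}$. Consequently, by (6),
$$\det(I+M')\le\det(I+D^{1/2}MD^{1/2})\le\det D\,\det(I+M)\le e^{Cj_i2^{-i/2}}\det(I+M).$$

Now split $B$ into $B_1,B_2\in\mathcal P_{i-1}$. The matrices $M_a=qK_{B_a,i-1}/(\mu^2r_{i-1})$, $a=1,2$, are the two Schur complements of $M'$. In particular, $M_1\preceq M'_{11}$. By the variational formula for Schur complements, the Schur complement of the first block in $I+M'$ dominates $I+M_2$. Hence
$$\det(I+M_1)\det(I+M_2)\le\det(I+M').$$
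It follows that $\Pi_{i-1}\le\Pi_i+C2^{-i/2}$. These errors are summable, so $\Pi_0\le C_1$.

At least half of the blocks of $\mathcal P_0$ therefore have log determinant at most $2C_1r_0$. Call them good. There are at least $q/(64r_0)$ good blocks. For each of them, the $r_0/2$ smallest eigenvalues of $K_{B,0}$ are at most $\lambda:=e^{4C_1}\mu^2r_0/q$. Thus
$$\|X_B^\top v\|^2\le\lambda\|v\|^2\qquad(v\in\mathcal E_B). \tag{8}$$

**Step 5: adding the blocks coherently.** Fix a good block. The eigenvalues of $P_{\mathcal V_B}P_{\mathcal Z}P_{\mathcal V_B}$ on $\mathcal V_B$ lie in $[0,1]$. By (7), at least a third of them are at least $1/4$. There is thus a subspace $\mathcal V'_B\subset\mathcal V_B$ of dimension $n\ge r_0/12$ on which $\|P_{\mathcal Z}v\|\ge\|v\|/2$. Let
$$\mathcal K_B=\{v\in\mathcal V'_B:|\langle v,x_l\rangle|\le1\text{ for all }l\in B\}.$$
This set is bounded because the stored samples span $\mathbb R^q$. By (8) and Šidák's inequality, $\sqrt\lambda\,\mathcal K_B$ has standard Gaussian measure at least $2^{-r_0}$ in $\mathcal V_B'$. Its volume is therefore at least $2^{-12n}$.

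With the stack fixed, let $\theta\sim N(0,P_{\mathcal Z})$. Its projection onto $\mathcal V'_B$ has covariance at least $I/4$. Jensen's and Urysohn's inequalities give
$$\mathbb E_\theta\sup_{v\in\mathcal K_B}\langle\theta,v\rangle\ge cr_0/\sqrt\lambda.$$

Any sum of vectors $v_B\in\mathcal K_B$ over the good blocks is feasible in Definition 2, because each $v_B$ is orthogonal to all samples outside $B$. Therefore
$$\mathcal G\sqrt{r_0}\ge\mathcal G\,\mathbb E\|\theta\|\ge\sum_{B\text{ good}}\mathbb E_\theta\sup_{v\in\mathcal K_B}\langle\theta,v\rangle\ge\frac{cq}{\sqrt\lambda}.$$
Hence $\mathcal G\ge cq^{3/2}/(\mu r_0)$, except with probability $3T^{-2}\le1/T$. ∎

**Remark 2.** The recording rule may remember the entire regressor path and use unlimited computation. Only the number of stored outputs is limited. In particular, Theorem 1 covers singular value maximization [2].

### 5.2 Noise Gain of the Gram–Schmidt Memory

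Let $b_1,\dots,b_q$ be the columns of $Q$. Decompose
$$x_{k+1}=\alpha_kx_k+\beta_ku_k+d_kb_{k+1},$$
where $u_k$ is a unit vector in $\mathcal X_k\cap x_k^\perp$, $\beta_k\ge0$ and $d_k\ge\delta$. The middle term is absent for $k=1$. Define
$$\sigma_1=0,\qquad\sigma_k^2=\frac{\beta_k^2}{(k-1)d_k^2}\quad(k\ge2).$$

Let $\Psi$ have columns $\psi_1=x_1$ and $\psi_{k+1}=x_{k+1}-\alpha_kx_k$. Then $\Psi$ equals $X$ times a bidiagonal matrix of norm at most $2$. Hence
$$\|X^{-1}\|\le2\|\Psi^{-1}\|,\qquad\mathcal G\le2\sqrt q\,\|\Psi^{-1}\|. \tag{9}$$

We estimate $\Psi^{-1}$ with an independent test vector $g\sim N(0,I_q)$. Let $v_k\in\mathcal X_k$ solve $\langle v_k,\psi_l\rangle=g_l$ for $l\le k$, and put $V_k=\|v_k\|^2$. Then $V_1=g_1^2$ and $V_q=\|\Psi^{-\top}g\|^2$.

**Proposition 2.** Under Assumption 1, $V_{k+1}=V_k+\eta_k^2$ for a variable $\eta_k$ with the following property. Conditionally on $\mathcal F_{t_k}$, on $g_1,\dots,g_k$, and on $(\alpha_k,\beta_k,d_k)$, its second moment is $d_k^{-2}+\sigma_k^2V_k$ or smaller, and all its even moments are at most those of $N(0,d_k^{-2}+\sigma_k^2V_k)$.

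*Proof.* Solving the new equation gives
$$v_{k+1}=v_k+\eta_kb_{k+1},\qquad\eta_k=\frac{g_{k+1}-\beta_k\langle v_k,u_k\rangle}{d_k}.$$
By (3), the future is invariant in law under orthogonal maps of $\mathcal X_k\cap x_k^\perp$. These maps preserve the test and the three scalars. So $u_k$ is conditionally uniform on the unit sphere of this $(k-1)$-dimensional space.

A coordinate of a uniform unit vector in $\mathbb R^n$ has $2i$-th moment
$$\frac{(2i-1)!!}{n(n+2)\cdots(n+2i-2)}\le\frac{(2i-1)!!}{n^i}.$$
The two terms of $\eta_k$ are conditionally independent and symmetric. Expanding its even powers proves the claim. ∎

**Theorem 2.** Suppose that Assumption 1 holds and $h=0$. For every $q\ge2$ and $\delta\in(0,1)$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal G^2\le\frac{2q^2(q+1)}{\delta^2}.$$

*Proof.* By continuity, $d_k=\delta$. We first show that
$$\mathbb E[\sigma_k^2\mid\mathcal F_{t_k}]\le\frac1r,\qquad r=q-k. \tag{10}$$
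This is trivial for $k=1$, so let $k\ge2$ and condition on $\mathcal F_{t_k}$.

In (3), let $H$ and $Y$ be the projections of $\zeta(t_k)+W(\tau)$ onto $\mathcal X_k$ and $\mathcal X_k^\perp$. They are independent Brownian motions, and $Y(0)=0$. The next sample is recorded when $F=\|Y\|^2/\|H\|^2$ first reaches $F_*=\delta^2/(1-\delta^2)$.

Let $A(\tau)=\int_0^\tau\|H\|^{-2}$, and let $A_*$ be its value at that time. The stopping time depends only on $\|H\|$ and $Y$. The skew product therefore gives
$$\mathbb E\sigma_k^2=\frac{1-\mathbb Ee^{-kA_*}}{kF_*}.$$
If $kF_*\ge r$, this proves (10).

Otherwise, Itô's formula gives
$$dF=(r-(k-4)F)\,dA+dM,\qquad d\langle M\rangle=4F(1+F)\,dA,$$
where $M$ is a local martingale. The function $f(F)=r/(r-kF)$ is increasing, convex and bounded on $[0,F_*]$. It satisfies
$$(r-(k-4)F)f'+2F(1+F)f''\ge(r-kF)f'=kf.$$
The stopped process $e^{-kA}f(F)$ is therefore a bounded submartingale starting at $1$. Hence $\mathbb Ee^{-kA_*}\ge1-kF_*/r$, and (10) follows.

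Proposition 2 now gives
$$(q-k)\,\mathbb EV_{k+1}\le(q-k+1)\,\mathbb EV_k+(q-k)\delta^{-2}.$$
Summing over $k$, we obtain
$$\mathbb E\|\Psi^{-1}\|_F^2=\mathbb EV_q\le q+\frac{q(q-1)}{2\delta^2}\le\frac{q(q+1)}{2\delta^2}.$$
The result follows from (9). ∎

For larger thresholds, the exact order can be found at every test period.

**Theorem 3.** Suppose that Assumption 1 holds, $q$ is large, $h\in[0,1]$, and $\log q\le q\delta^2\le c_0q/3$. With probability at least $1-1/q$, Algorithm 1 has the following properties.

1. It terminates by time $e^{3q\delta^2}$.
2. Its recorded matrix and noise gain satisfy
$$\|X^{-1}\|\asymp\frac1{\delta^2\max\{\sqrt h,\delta\}},\qquad\mathcal G\asymp\frac{\sqrt q}{\delta^2\max\{\sqrt h,\delta\}}.$$

*Proof.* Put $\ell=q\delta^2$, $T=e^{3\ell}$ and $\mu=\max\{\sqrt h,\delta\}$. At step $k$, write $r=q-k$.

**Step 1: termination time.** Choose a multiple $h'\in[1,2]$ of $h$, or $h'=1$ if $h=0$. Given $\mathcal F_{t_k}$, fix a unit vector $a\perp\mathcal X_k$.

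At each time $t_k+ih'$, conditionally on the path up to the preceding such time, $\langle a,\zeta\rangle$ is Gaussian with variance at least $1-e^{-2}$. For large $q$, its square exceeds $1.2\ell$ with conditional probability at least $e^{-\ell}$. This happens within $e^{2\ell}$ time units, except with probability $\exp(-e^\ell/3)\le e^{-q/3}$.

On the event (5), the test is passed at any such time up to $T$. Induction gives $t_q\le qe^{2\ell}\le T$.

**Step 2: bounds on the scalars.** In (3) with $t_*=t_k$, let $W_{\rm in}$ and $W_{\rm out}$ be the projections of $W$ onto $\mathcal X_k\cap x_k^\perp$ and $\mathcal X_k^\perp$. If $\tau_k$ is the value of $\tau$ at time $t_{k+1}$, then
$$\beta_k/d_k=\|W_{\rm in}(\tau_k)\|/\|W_{\rm out}(\tau_k)\|.$$

For every $k$, apply Lemma 2 to $W$, $W_{\rm in}$ and $W_{\rm out}$ on $[q^{-2},e^4]$, with $\nu=4\log q$. The total failure probability is at most $q^{-2}$. In this step, suppose that these estimates, (5) and $t_q\le T$ all hold.

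Consider a step with $r\ge C_2\ell$, where $C_2$ is large. We take $c_0$ small enough that $C_2\ell\le q/4$. For $\tau\le q^{-2}$, inequality (4) shows that $\varphi$ has moved by at most $C/q<\delta$, so the test fails. For $q^{-2}\le\tau\le e^4$, we have $\|W_{\rm out}\|^2\ge\tau r/2$ and $\|\zeta(t_k)+W\|^2\le Cq$. Hence
$$\operatorname{dist}(\varphi,\mathcal X_k)^2\ge c_1\tau r/q,$$
where $c_1\le1$ does not depend on $C_2$.

Take $C_2\ge1/c_1$. Since $\tau\ge u$, the test is passed whenever $\ell/(c_1r)\le u\le2$. Consequently,
$$h\le t_{k+1}-t_k\le h+\frac{\ell}{c_1r}\le2,\qquad d_k^2\ge\max\Big\{\delta^2,\frac{c_1hr}q\Big\}\ge\frac{c_1\mu^2r}q.$$
For $k\le q/2$, this gives $\tau_k\le C\mu^2$. By (4),
$$\|x_{k+1}-x_k\|\le C\mu\qquad(k\le q/2). \tag{11}$$

Let $k_0=\lceil\log q\rceil+1$. Lemma 2 at $\tau_k$ yields
$$\beta_k^2/d_k^2\le C(\log q)/q,\qquad d_k\ge c\mu\qquad(k<k_0). \tag{12}$$

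For $k\ge k_0$ and a large constant $C_3$, define $\kappa=C_3q/\mu^2$ and
$$\bar\sigma_k^2=\begin{cases}\dfrac1r\Big(1+C_3\sqrt{\dfrac{\log q}{\min\{k,r\}}}\Big),&r\ge C_2\ell,\\[2mm]2/\ell,&r<C_2\ell.\end{cases}$$
Then
$$\sigma_k^2\le\bar\sigma_k^2,\qquad d_k^{-2}\le\kappa\bar\sigma_k^2\qquad(k\ge k_0). \tag{13}$$
In the first case, this follows from Lemma 2 and the bound on $d_k$. In the second, it follows from $\beta_k\le1$, $d_k\ge\delta$ and $k-1\ge q/2$. Direct summation, using $\ell\ge\log q$, gives
$$\sum_k\bar\sigma_k^2\le\log\frac q\ell+C,\qquad\sum_k\bar\sigma_k^4\le\frac C\ell,\qquad\max_k\bar\sigma_k^2\le\frac C\ell. \tag{14}$$

**Step 3: the upper bound.** Let $\Omega_k\in\mathcal F_{t_k}$ be the event that the applicable bound, (12) or (13), holds at every step before $k$. Take $p=\lfloor c_2\ell\rfloor$, with $c_2$ small enough that $p\bar\sigma_k^2\le1/4$ for all $k\ge k_0$.

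In the basis $b_1,\dots,b_{k_0}$, the first $k_0$ columns of $\Psi$ form the matrix $(I+E)\operatorname{diag}(1,d_1,\dots,d_{k_0-1})$. On $\Omega_{k_0}$,
$$\|E\|_F^2\le C(\log q)^2/q\le1/4.$$
Thus $V_{k_0}\le C\mu^{-2}\sum_{l\le k_0}g_l^2$ on this event. The sum has $L^p$ norm at most $k_0+2p\le Cq$. Therefore
$$\mathbb E\big[(V_{k_0}+\kappa)^p\mathbf 1_{\Omega_{k_0}}\big]\le(C\kappa)^p.$$

When (13) holds, the variance in Proposition 2 is at most $\bar\sigma_k^2(V_k+\kappa)$. Passing from $k$ to $k+1$ therefore multiplies $\mathbb E[(V_k+\kappa)^p\mathbf 1_{\Omega_k}]$ by at most
$$\mathbb E(1+\bar\sigma_k^2z^2)^p\le(1-2p\bar\sigma_k^2)^{-1/2}\le\exp(p\bar\sigma_k^2+2p^2\bar\sigma_k^4),$$
where $z\sim N(0,1)$. By (14),
$$\mathbb E[V_q^p\mathbf 1_{\Omega_q}]\le(C\kappa q/\ell)^p.$$

On the other hand, keeping only the top singular direction of $\Psi^{-\top}$ gives
$$\mathbb E_gV_q^p\ge(2p-1)!!\,\|\Psi^{-1}\|^{2p}\ge(p/e)^p\|\Psi^{-1}\|^{2p}.$$
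Markov's inequality now shows that, for a sufficiently large $C$,
$$\mathbb P\big(\Omega_q,\ \|\Psi^{-1}\|^2>C\kappa q/\ell^2\big)\le e^{-2\ell}.$$
Since $\kappa q/\ell^2=C_3\mu^{-2}\delta^{-4}$, both upper bounds follow from (9).

**Step 4: the lower bound.** Algorithm 1 is a history stack with $s=0$. Item 2 of Theorem 1 and (11) give
$$\mathcal G\ge\frac{cq^{3/2}}{\mu\ell}=\frac{c\sqrt q}{\mu\delta^2}.$$
Also $\|X^{-1}\|\ge\mathcal G/\sqrt q$. The failure probabilities sum to at most
$$T^{-2}+qe^{-q/3}+q^{-2}+e^{-2\ell}+T^{-1}\le1/q.\qquad∎$$

**Remark 3.** In the range of Theorem 3, continuous testing is worse than testing once per time constant by a factor of order $1/\delta$. It accepts each sample as soon as that sample barely qualifies. At $q\delta^2=\log q$, Theorem 3 also shows that the gain bound of Theorem 2 is sharp up to a factor of order $\log q$.

### 5.3 The Trade-off between Stack Size and Waiting Time

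**Theorem 4.** Suppose that Assumption 1 holds, $q$ is large, $s\le c_0q$, and $q^3\le T\le e^{c_0q}$.

1. Every stack with $q+s$ slots has $\mathcal G\ge cq^{3/2}/(s+\log T)$ at time $T$, with probability at least $1-1/T$.
2. Some such stack has $\mathcal G\le Cq^{3/2}/(s+\log T)$ at time $T$, with probability at least $1-1/q$. If $s\le\log T$, Algorithm 1 with $h=1$ and $\delta^2=(\log T)/(3q)$ does so.

*Proof.* Item 1 is Theorem 1. For $s\le\log T$, item 2 follows from Theorem 3.

For $s>\log T$, store the samples at times $0,1,\dots,q+s-1$ as the columns of $X$. The vectors
$$\zeta(0),\qquad\frac{\zeta(l)-e^{-1}\zeta(l-1)}{\sqrt{1-e^{-2}}}\quad(1\le l<q+s)$$
are the columns of a standard Gaussian matrix $G$. On the event (5), $G$ equals $X$ times a bidiagonal matrix of norm at most $3\sqrt q$.

The estimate of Rudelson and Vershynin then gives $\sigma_{\min}(X)\ge cs/q$, except with probability $e^{-s-1}+e^{-cq}+T^{-2}\le1/q$. Therefore
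$$\mathcal G\le\frac{\sqrt{q+s}}{\sigma_{\min}(X)}\le\frac{Cq^{3/2}}s.\qquad∎$$

**Remark 4.** The last estimate also holds for $s=q$, and it bounds the worst-case error of least squares. Least squares thus reaches gain $O(\sqrt q)$ at time $2q$, and its normal equations can be accumulated in $O(q^2)$ numbers. By Theorem 1, a stack of $q$ samples needs time $e^{\Omega(q)}$ to reach the same order. In this model, memories that combine outputs are therefore exponentially faster than memories that select $q$ of them.

## 6 Numerical Illustration

The table evaluates the two explicit bounds at $\delta=0.005$, the threshold used in the aircraft example of [1]. The entries are rounded values of the formulas, not simulation results. The first bound holds for every unit regressor. The second requires Assumption 1 and continuous testing.

| $q$ | Bound on $\mathcal G$ from [1] | Bound on $(\mathbb E\mathcal G^2)^{1/2}$ from Theorem 2 |
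|---|---|---|
| 4 | $1.6\times10^{7}$ | $2.5\times10^{3}$ |
| 8 | $2.7\times10^{16}$ | $6.8\times10^{3}$ |
| 13 | $8.7\times10^{27}$ | $1.4\times10^{4}$ |

The constants in Theorems 1, 3 and 4 were not optimized, and those theorems make no numerical claim at these dimensions.

## 7 Conclusion

For normalized isotropic filtered white noise, the exponential bound on the Gram–Schmidt memory can be replaced by a polynomial one. In the range of Theorem 3, the exact exponent of the threshold is $3$ under continuous testing and $2$ under slow testing. In the range of Theorem 4, the best history stack has gain of order $q^{3/2}/(s+\log T)$. With $q$ slots, no replacement rule improves on the tuned Gram–Schmidt memory by more than a constant factor. The corresponding questions for regressors generated inside an adaptive loop remain open.

## Appendix

### A - Proof of Lemma 1

Write $P=OP_0O^\top$ with $O$ uniform on $SO(n)$. Then $\mathbb EJ=(m/n)I$, and the map $O\mapsto J$ is $2$-Lipschitz in the Frobenius norm. By concentration on rotations, every entry of $J$ has variance at most $C/n$. Hence $\mathbb E\|J-\mathbb EJ\|_F\le Cj/\sqrt n$.

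Apply concentration again to the $2$-Lipschitz function $\|J-\mathbb EJ\|_F$ and to the $2\sqrt j$-Lipschitz function $\operatorname{tr}J$. Since $j\le n$, both estimates follow. ∎

### B - Proof of Lemma 2

The process $M(\tau)=\|W(\tau)\|^2-n\tau$ is a martingale, and $\log\mathbb Ee^{\lambda M(e)}\le Cn\lambda^2$ for $|\lambda|\le c$. Doob's inequality for $e^{\pm\lambda M}$ gives
$$\sup_{\tau\le e}|M(\tau)|\le C(\sqrt{n\nu}+\nu)$$
with probability at least $1-e^{-\nu}$. This implies the first estimate on $[1,e]$ and the second on $[0,1]$.

Cover $[a,b]$ by at most $1+\log(b/a)$ intervals of the form $[ae^i,ae^{i+1}]$. Brownian scaling and a union bound complete the proof. ∎
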